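# Horizon–Period Resonance in Data-Driven Predictive Output Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how the prediction horizon $L$ must be related to the period $T$ of the exosignal when a predictive regulator penalizes the output and the increment $u_t-u_{t-T}$ and has no terminal conditions. We consider noise-free data from square, minimal linear plants without invariant zeros on the unit circle. The answer is governed by an index $d(L,T)$, equal to $L$ if $L\le T+1$ and to $L/T+\operatorname{dist}(L,T\mathbb Z)$ otherwise. The closed loop is exponentially stable once this index exceeds a constant independent of $T$. Under convex input constraints that admit the regulator input, this holds globally for stable plants. For other plants it holds regionally, given a positive constraint margin. Hence the horizon and the number of failing horizons can be bounded independently of $T$, as can the experiment length when the exosystem order is fixed. Conversely, for every $D$ there is a second-order plant that is destabilized by all pairs with $L\ge2$ and $d(L,T)\le D$. In particular, the rules $L=T$ and $L=\lfloor 3T/2\rfloor$ stabilize every plant in the class for large $T$, whereas $L=2T$ and $L=100T$ do not.

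## I. Introduction

Model predictive control (MPC) can solve constrained output regulation problems without solving the regulator equations. For $T$-periodic exosignals, Köhler, Müller, and Allgöwer [2] achieve this by penalizing the regulation error together with the input increment over one period. Liu, Wang, and Xie [1] recently obtained a data-driven predictive control (DDPC) version by extending the fundamental lemma [3] to plants with exosignals. In DDPC, the horizon determines both the size of the online problem and the length of the experiment.

The available guarantees [1], [2], [5] build on the detectability analysis of [4] and certify all horizons above a threshold. Since the controller stores $T$ past inputs, these thresholds grow with $T$. Horizons used in practice vary widely: the example in [1] takes $L=2T$, while [6] applies the same cost with $L=15$ and $T=50$. Must the controller look a full period ahead, and is it safer to do so? We show that both answers are negative; see Table I.

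**Table I.** Horizon guarantees for the incremental-input cost.

| | Certified horizons | Shortest certified horizon as $T\to\infty$ |
|---|---|---|
| [1], [2, Thm. 1] | all above a threshold | at least of order $T^2$ (Remark 1) |
| Any threshold bound, e.g., [5, eq. (9)] | all above a threshold | in general at least of order $T$ (Section V) |
| This paper | all but boundedly many | bounded |

Other regulators obtain guarantees from artificial references and terminal conditions [7], [8]. Predictive iterative learning control optimizes over whole trials [9], [10]. It is known that stability need not be monotone in the horizon [11, Sec. 6.1], and that the horizon modulo the optimal period affects the performance of economic MPC [12]. To our knowledge, neither a period-independent horizon nor the resonance described here has been established for the regulator of [1], [2].

There are three difficulties. First, the one-step detectability constant of the plant with input memory vanishes as $T$ grows. Second, for $L<T$ the optimal cost sees only part of the memory, so it cannot serve as a Lyapunov function. Third, for $L\ge T+2$ the increment penalty links inputs one period apart, so the end of a long horizon can act almost directly on the applied input.

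The contributions are as follows.

- **c1)** For square minimal plants without invariant zeros on the unit circle, a large index $d(L,T)$ implies exponential stability, with all constants independent of $T$ (Theorem 1). The proof uses a Lyapunov function built from costates sampled once per period.
- **c2)** For such plants, a bounded horizon suffices. For a fixed exosystem order, so does a noise-free experiment of bounded length. The threshold above which all horizons stabilize is $O(T)$, and this order is optimal (Corollary 1, Section V).
- **c3)** The condition is exact over this class: a horizon rule eventually stabilizes every such plant if and only if its index tends to infinity (Theorem 2, Corollary 2).

*Notation.* A prime denotes transposition, so $S^T$ is a power. We write $\|x\|_Q^2=x'Qx$ and $|k|_T=\min_{j\in\mathbb Z}|k-jT|$. The Hankel matrix of depth $K$ is $H_K(\cdot)$, and $\mathbf 1$ is the all-ones vector. The letter $c$ denotes positive constants depending only on $(A,B,C,Q,R)$, and $c_\nu$ may also depend on an integer $\nu$. Both may change from line to line. Neither depends on $T$, $L$, or the exosignal.

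## II. Problem Formulation

### A. DDPC with Incremental Input Regularization

Consider
$$
w_{t+1}=Sw_t,\qquad x_{t+1}=Ax_t+Bu_t+Ew_t,\qquad y_t=Cx_t+Fw_t, \tag{1}
$$
where $x_t\in\mathbb R^n$, $u_t,y_t\in\mathbb R^m$, and $w_t\in\mathbb R^{n_w}$.

**Assumption 1 (Minimality).** $(A,B)$ is controllable and $(A,C)$ is observable, with observability index $\iota$.

**Assumption 2 (No zeros on the unit circle).** The matrix $\left[\begin{smallmatrix}A-\lambda I&B\\ C&0\end{smallmatrix}\right]$ is nonsingular whenever $|\lambda|=1$.

**Assumption 3 (Periodicity).** $S$ and $T\ge1$ are known, and $S^T=I$.

Assumption 2 extends the condition imposed in [1] at the $T$-th roots of unity to the whole circle. It permits unstable zeros. Under Assumptions 2 and 3, the regulator equations $\Pi S=A\Pi+B\Gamma+E$ and $C\Pi+F=0$ have a unique solution.

**Assumption 4 (Input constraint).** The set $\mathbb U$ is closed and convex. For some $r\ge0$, it contains the closed ball of radius $r$ around $\Gamma w_t$ for every $t$.

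Let $(u^{\rm d},y^{\rm d})$ be noise-free data of length $N_{\rm d}$. Let $\mathcal M(t)\in\mathbb R^{n_M}$, $n_M\le n_w$, be the known basis of exosystem modes used in [1]. Its components are linearly independent sequences, and $\mathcal M(t+1)=S_M\mathcal M(t)$ for a matrix $S_M$. As in [1], the online exosignal continues the one in the data, and its phase is known. We write $\bar M_t$ for the basis vector at online time $t$.

For $Q,R\succ0$ and $L\ge2$, the controller of [1] solves
$$
\begin{aligned}
J_L^*(t)=\min_{\bar y,\bar u,g}\ &\sum_{k=0}^{L-1}\|\bar y_k\|_Q^2+\|\bar u_k-\bar u_{k-T}\|_R^2\\
\text{s.t. }\ &\begin{bmatrix}H_{L+\iota}(y^{\rm d})\\H_{L+\iota}(u^{\rm d})\\H_1(\mathcal M)\end{bmatrix}g=\begin{bmatrix}\bar y_{[-\iota,L-1]}\\ \bar u_{[-\iota,L-1]}\\ \bar M_{t-\iota}\end{bmatrix},\qquad \bar u_0,\dots,\bar u_{L-1}\in\mathbb U,
\end{aligned} \tag{2}
$$
and applies $u_t=\bar u_0$. Variables with negative index are fixed to the stored outputs and inputs. The initially stored inputs lie in $\mathbb U$.

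**Lemma 1 ([1, Proposition 1 and Theorem 1]).** Let Assumption 1 hold, let $K=L+\iota+n$, and suppose
$$
\operatorname{rank}\begin{bmatrix}H_K(u^{\rm d})\\H_1(\mathcal M_{[0,N_{\rm d}-K]})\end{bmatrix}=mK+n_M. \tag{3}
$$
Then the Hankel equation in (2) has a solution $g$ if and only if $(\bar u,\bar y)$ is a trajectory of (1) driven by $w_{t-\iota},\dots,w_{t+L-1}$.

Condition (3) is assumed throughout.

### B. Error System and Resonance Index

Put $e_t=x_t-\Pi w_t$ and $v_t=u_t-\Gamma w_t$. Then
$$
e_{t+1}=Ae_t+Bv_t,\qquad y_t=Ce_t,\qquad v_t\in\mathbb V_t:=\mathbb U-\Gamma w_t. \tag{4}
$$
The sets $\mathbb V_t$ are $T$-periodic and contain $0$, and $u_t-u_{t-T}=v_t-v_{t-T}$. By Lemma 1 and observability, (2) is the model-based problem for (4), started at
$$
s_t=(e_t,\zeta_t),\qquad \zeta_t=(v_{t-1},\dots,v_{t-T}).
$$
The regulator manifold is $s=0$. We write $\|s_t\|_\infty$ for the largest of $\|e_t\|,\|v_{t-1}\|,\dots,\|v_{t-T}\|$.

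**Definition 1.** The pair $(L,T)$ is *stabilizing* if the linear closed loop obtained for $\mathbb U=\mathbb R^m$ is exponentially stable.

If $r>0$, the constrained and unconstrained laws agree near $s=0$, so Definition 1 also decides local exponential stability under constraints. Our problem is to determine which pairs are stabilizing.

**Definition 2.** The *resonance index* is
$$
d(L,T)=\begin{cases}L,&L\le T+1,\\ L/T+|L|_T,&L\ge T+2.\end{cases} \tag{5}
$$

The inputs that affect the predicted outputs have indices $0,\dots,L-2$. Join two such indices if they differ by $1$ or by $T$. The dynamics act along the first kind of edge and the increment penalty along the second. Up to constants, $d(L,T)$ is the distance from $0$ to $L-2$ in this graph.

## III. Stabilizing Horizons

### A. Optimality Conditions

Set $N=L-1$. The last input in (2) affects no penalized output, so its optimal increment is zero and it can be dropped.

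A *trajectory of length $N$* consists of $e_0,\dots,e_N$ and $v_{-T},\dots,v_{N-1}$ with $e_{k+1}=Ae_k+Bv_k$. With $y_k=Ce_k$, define
$$
\Delta_k=v_k-v_{k-T},\qquad \ell_k=\|y_{k+1}\|_Q^2+\|\Delta_k\|_R^2\qquad(0\le k<N),
$$
and set $\Delta_k=0$ for $k\ge N$. The *plan* at time $t$ is the unique trajectory from $s_t$ that minimizes $\sum_k\ell_k$ subject to $v_k\in\mathbb V_{t+k}$. Its entries carry the subscript $k|t$ when needed. Thus $J_L^*(t)=\|y_t\|_Q^2+\sum_k\ell_{k|t}$.

Given a trajectory and a vector $f\in\mathbb R^n$, set $p_N=0$ and, for $0\le k<N$,
$$
p_k=A'p_{k+1}+C'Qy_{k+1}+1_{\{k=N-1\}}f,\qquad \eta_k=B'p_k+R(\Delta_k-\Delta_{k+T}). \tag{6}
$$
For a plan we take $f=0$. Then $2\eta_k$ is the gradient of the cost with respect to $v_k$, so
$$
\eta_k'(v-v_k)\ge0\qquad\text{for all }v\in\mathbb V_{t+k}. \tag{7}
$$
In particular, $\eta_k'v_k\le0$, and $\eta_k=0$ whenever $\|v_k\|<r$.

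**Definition 3.** A trajectory with a vector $f$ is *$\nu$-admissible* if $\eta_k'v_k\le0$ for all $k$, and either $A$ is Schur or $\eta_k\ne0$ for at most $\nu$ indices.

Let $\pi_k=p_k'Ae_k$ for $k<N$ and $\pi_k=0$ for $k\ge N$. Expand $p_k'e_{k+1}$ once by the dynamics and once by (6). For an admissible trajectory this gives
$$
\pi_k-\pi_{k+1}\ge\|y_{k+1}\|_Q^2+(\Delta_k-\Delta_{k+T})'Rv_k+1_{\{k=N-1\}}f'e_N. \tag{8}
$$

### B. Weighted Estimates

Positive weights $\phi_0,\dots,\phi_N$ are *$\beta$-slow* if $|\log(\phi_{k+1}/\phi_k)|\le\beta$ for $0\le k<N$ and $|\log(\phi_k/\phi_{k-T})|\le\beta$ for $T\le k<N$. Define
$$
\begin{aligned}
X_\phi&=\sum_{k=0}^N\phi_k\|e_k\|^2+\sum_{k=0}^{N-1}\phi_k\|v_k\|^2,& \Lambda_\phi&=\sum_{k=0}^{N-1}\phi_k\ell_k,\\
I_\phi&=\phi_0\|e_0\|^2+\sum_{0\le k<\min\{N,T\}}\phi_k\|v_{k-T}\|^2,& P_\phi&=\sum_{k=0}^{N-1}\phi_k\|p_k\|^2 .
\end{aligned}
$$
The following estimate replaces one-step detectability.

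**Lemma 2 (Uniform coercivity).** Under Assumptions 1 and 2, there are $\kappa_1>0$ and $\beta_*\in(0,1]$, depending only on $(A,B,C,Q,R)$, such that $X_\phi\le\kappa_1(I_\phi+\Lambda_\phi)$ for all $N,T\ge1$, all trajectories, and all $\beta_*$-slow weights.

*Proof.* See Appendix A. ∎

**Lemma 3 (Localization).** Under Assumptions 1 and 2, for each $\nu$ there is $\beta_\nu\in(0,\beta_*]$, independent of $N$ and $T$, such that
$$
X_\phi+P_\phi\le c_\nu\big(I_\phi+\phi_N\|f\|^2\big)
$$
for all $\nu$-admissible trajectories and all $\beta_\nu$-slow weights.

*Proof.* See Appendix B. ∎

Lemma 3 is a form of exponential decay of sensitivity on a graph [13], and the use of exponential weights is borrowed from [14]. What must be established here is uniformity in $T$ in the presence of constraints.

### C. Lyapunov Function

For a plan and $0\le i\le N$, define
$$
\Psi_i=\sum_{k=i-T}^{i-1}\|v_k\|_R^2+2\sum_{j\ge0}\pi_{i+jT}. \tag{9}
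$$
Write $\Psi(t)=\Psi_{0|t}$ and $\ell(t)=\ell_{0|t}$.

**Lemma 4.** Along every plan, $\Psi_i-\Psi_{i+1}\ge\ell_i$ for $0\le i<N$. Consequently, $\Psi(t)\ge J_L^*(t)-\|y_t\|_Q^2\ge0$.

*Proof.* Sum (8) over the indices $k=i+jT<N$. The increment terms add up to $\Delta_i'Rv_i+\sum_{j\ge1}\|\Delta_{i+jT}\|_R^2$. Hence
$$
\Psi_i-\Psi_{i+1}\ge\|v_{i-T}\|_R^2-\|v_i\|_R^2+2\Delta_i'Rv_i+2\|y_{i+1}\|_Q^2=\|\Delta_i\|_R^2+2\|y_{i+1}\|_Q^2 .
$$
Summing over $i$ and using $\Psi_N\ge0$ gives the second claim. ∎

Lemma 4 is a local-in-time analogue of the descent inequality for the proximal point method [15]. The advantage of $\Psi$ over the optimal cost is that it uses the plan only at $0,T,2T,\dots$. When $d(L,T)$ is large, appending a stage to the horizon changes it very little.

**Lemma 5 (One-step estimate).** Let Assumptions 1–4 hold. Fix $\nu$, put $\beta=\beta_{2\nu}/2$, and define
$$
\sigma_t=\|e_t\|^2+\sum_{i=1}^T\exp(-\beta|i|_T)\|v_{t-i}\|^2,\qquad \Phi(t)=\Psi(t)-\sum_{i=1}^T\|v_{t-i}\|_R^2 .
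$$
If the plan at time $t$ is $\nu$-admissible, then $|\Phi(t)|\le c_\nu\sigma_t$, and hence $\Psi(t)\le c_\nu\|s_t\|^2$. If the plan at time $t+1$ is also $\nu$-admissible, then
$$
\Psi(t+1)\le\Psi(t)-\ell(t)+c_\nu\exp\big(-\beta d(L,T)/2\big)\,\sigma_t. \tag{10}
$$

*Proof.* See Appendix C. ∎

### D. Closed-Loop Stability Guarantees

Let $Y_t=J_L^*(t)+\|s_t\|^2$.

**Theorem 1 (Period-independent stability).** Let Assumptions 1–4 and (3) hold. There are an integer $D\ge2$ and constants $c,\vartheta>0$ and $\rho\in(0,1)$, depending only on $(A,B,C,Q,R)$, such that the following statements hold whenever $d(L,T)\ge D$.

(i) If $A$ is Schur or $\mathbb U=\mathbb R^m$, then from every initial state
$$
\|s_t\|^2\le c\,\rho^{t/T}\|s_0\|^2,\qquad t\ge0. \tag{11}
$$

(ii) For arbitrary $A$, $r>0$, and $\bar Y>0$, estimate (11) holds whenever $Y_0\le\bar Y$. In this case $D,c,\rho$ depend also on $\bar Y/r^2$.

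(iii) For arbitrary $A$ and $r>0$, if $\|s_0\|_\infty\le\vartheta r$, then $\|s_t\|_\infty^2\le c\,\rho^{t/T}\|s_0\|_\infty^2$ for all $t\ge0$.

*Proof.* See Appendix D. ∎

Problem (2) is feasible at all times because only inputs are constrained. Part (ii) uses sublevel sets of the kind considered in [1]. Part (iii) allows every memory entry to be wrong by an amount independent of $T$.

**Corollary 1.** Let $D$ be as in Theorem 1.

(a) For each $T$, fewer than $2D^2$ horizons $L\ge2$ violate $d(L,T)\ge D$, and all of them are smaller than $DT$.

(b) For each $T$, some $L\le D^2$ satisfies $d(L,T)\ge D$. If $T\ge D-1$, every $L$ with $D\le L\le T+1$ does.

(c) Condition (3) holds for almost every input of length $N_{\rm d}=(m+1)(L+\iota+n)+n_M-1$. With $L\le D^2$ and $n_w$ fixed, this length is bounded independently of $T$.

*Proof.* (a) At most $D-2$ violating horizons satisfy $L\le T+1$, and they are smaller than $D$. Any other has $L<DT$ and can be written as $L=qT+i$, with $|i|=|L|_T<D$ and $1\le q\le L/T+|i|<D$. This leaves at most $(D-1)(2D-1)$ choices.

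(b) The second claim follows from (5). If $T<D-1$, take $L=DT$.

(c) The matrix in (3) is square, so it suffices to find one input that makes it nonsingular. The vectors $S_M^t\mathcal M(0)$ span $\mathbb R^{n_M}$, so the first $n_M$ of them form a basis. Let $u^{\rm d}$ equal the $i$-th unit vector at time $n_M+iK-1$, for $i=1,\dots,m$, and vanish otherwise. The first $n_M$ columns of $H_K(u^{\rm d})$ are then zero, and the others form a permutation matrix. ∎

**Remark 1 (Comparison with [1]).** The proof in [1] requires $L>1+\gamma_s\gamma_{\bar Y}/\epsilon_o^2$. Here $\gamma_{\bar Y}\ge\gamma_s$ are cost bounds that stay away from zero. The constant $\epsilon_o$ is such that a nonnegative quadratic storage increases by at most the stage cost minus $\epsilon_o$ times the squared state error. Start at $s=0$ and apply a fixed nonzero input of finite support that returns $e$ to zero. The first $T$ stages cost $O(1)$, while the memory keeps the state error away from zero. Thus $\epsilon_o=O(1/T)$, and the required horizon is at least of order $T^2$.

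**Remark 2 (Assumption 2 is needed).** Suppose that Assumption 2 fails at $\lambda$, and let $\mathbb U=\mathbb R^m$. Then no fixed $L$ yields (11) for (4) uniformly over large $T$. Indeed, (4) has a complex solution $\lambda^t(\hat e,\hat v)$ with zero output, and $\hat v\ne0$ by observability. By Dirichlet's theorem, $|\lambda^T-1|\le2\pi/T$ for infinitely many $T$. Along this solution the increments are then $O(1/T)$ and $J_L^*=O(1/T^2)$. It therefore satisfies the closed-loop equation up to an input error $O(1/T)$. Variation of constants and (11) would give $\limsup_t\|s_t\|=O(1)$, whereas $\|s_t\|\ge\sqrt T\|\hat v\|$.

## IV. Destabilizing Horizons

We now show that the index in Theorem 1 cannot be replaced by a less demanding one. For $b>0$ and $a=1+b$, consider
$$
A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad C=\begin{bmatrix}1&-a\end{bmatrix},\qquad Q=\varepsilon>0,\quad R=1. \tag{12}
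$$
This is the stable plant $y_t=v_{t-1}-av_{t-2}$. It satisfies Assumptions 1 and 2, since it is minimal and its only zero is $a$.

Index vectors by $0,\dots,N-1$. Let $Z$ be the $N\times N$ lower shift matrix, let $\mathbf 1_{\rm end}$ be the last unit vector, and set
$$
G_j=I-Z^j,\qquad H=G_T'G_T+\varepsilon(I-aZ)'(I-aZ).
$$
The matrix $H$ is positive definite with nonpositive off-diagonal entries. Hence $H^{-1}$ is entrywise nonnegative.

**Lemma 6 (Instability test).** Let $\xi=\varepsilon bH^{-1}(a\mathbf 1_{\rm end}-b\mathbf 1)$. If $\xi_0>0$, then the unconstrained closed loop for (12) has a real eigenvalue larger than $1$.

*Proof.* The relation $e_t=(v_{t-1},v_{t-2})$ is preserved by the dynamics. On such states, the feedback has the form $v_t=\sum_{i=1}^{\max\{T,2\}}\alpha_iv_{t-i}$.

Take all past inputs equal to $1$, and write the planned inputs as $\mathbf 1+z$. The cost is $\|G_Tz\|^2+\varepsilon\|(I-aZ)z-b\mathbf 1\|^2$. Since $(I-aZ)'\mathbf 1=a\mathbf 1_{\rm end}-b\mathbf 1$, its minimizer is $z=\xi$. Thus $\sum_i\alpha_i=1+\xi_0>1$. By continuity, $\sum_i\alpha_i\mu^{-i}=1$ for some $\mu>1$, and $v_t=\mu^t$ is a closed-loop solution. ∎

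**Theorem 2 (Resonance).** Let $D\ge1$ be an integer, and consider (12) with $\varepsilon=1$ and $b=10^{-D-5}$. For every $T\ge1$ and $L\ge2$ with $d(L,T)\le D$, the unconstrained closed loop has a real eigenvalue larger than $1$.

*Proof.* See Appendix E. ∎

**Corollary 2 (Characterization of horizon rules).** Let $(L_i,T_i)$ be a sequence of pairs with $L_i\ge2$. The following are equivalent.

(a) For every plant satisfying Assumptions 1 and 2 and all $Q,R\succ0$, the pair $(L_i,T_i)$ is stabilizing for all sufficiently large $i$.

(b) $d(L_i,T_i)\to\infty$.

*Proof.* Theorem 1(i) shows that (b) implies (a). If (b) fails, then $d(L_i,T_i)\le D$ for some $D$ and infinitely many $i$. The plant in Theorem 2 then violates (a). ∎

As $T\to\infty$, the rules $L=\lceil\log T\rceil$, $L=T$, and $L=\lfloor3T/2\rfloor$ satisfy (b). The rules $L=T+2$ and $L=qT$, for any fixed integer $q\ge2$, do not. Such a rule can still work for a particular plant, as $L=2T$ does in the simulation of [1].

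## V. Analytical Example

The zero in Theorem 2 is close to the unit circle, but resonance also occurs for moderate parameters. Take (12) with $a=3/2$ and $\varepsilon=1/10$, and let $T\ge2$ be arbitrary.

First let $L=3$. Minimizing over the two effective inputs gives, for $t\ge2$,
$$
287\,v_t=33\,v_{t-1}+30\,v_{t-T+1}+220\,v_{t-T}.
$$
The coefficients on the right are positive and sum to $283<287$. Hence $L=3$ is stabilizing for every $T\ge2$.

Now let $L=T+2$, so that $N=T+1$. Take $\psi=(0.1,-0.5,\dots,-0.5,0.9)'$. Direct evaluation gives
$$
(H\psi)_0=-0.5925,\qquad (H\psi)_k\le-0.5125\quad(0<k<T),\qquad (H\psi)_T=0.965 .
$$
Thus $H\psi\le(-0.5,\dots,-0.5,1)'=a\mathbf 1_{\rm end}-b\mathbf 1$ entrywise. Since $H^{-1}\ge0$, we obtain $\xi_0\ge\varepsilon b\psi_0=0.005$. By Lemma 6, the closed loop is unstable for every $T\ge2$.

For $T=1000$, for example, horizon $3$ stabilizes this plant and horizon $1002$ destabilizes it. Any guarantee of the form "all $L>L_0$ are stabilizing" must have $L_0\ge T+2$ here. The order $O(T)$ in Corollary 1(a) is therefore optimal.

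## VI. Conclusions

For square minimal plants without zeros on the unit circle, the index $d(L,T)$ characterizes the horizon rules that eventually stabilize every plant under the incremental-input cost. A horizon independent of the period suffices. For a fixed exosystem order, the noise-free experiment can be an arbitrarily small fraction of a long period. Horizons near a multiple of the period can fail even when much shorter ones succeed.

The constant $D$ depends on the unknown plant, and we have not optimized it. Certifying it from data, obtaining noise margins uniform in $T$, and finding the required horizon when zeros lie on the unit circle remain open.

## Appendix A: Proof of Lemma 2

We first take $\phi\equiv1$, omit the subscript, and allow residuals: $e_{k+1}=Ae_k+Bv_k+n_k$. We claim that $X\le c\,\Omega$, where $\Omega=I+\Lambda+\sum_k\|n_k\|^2$.

**Step I.** Choose $K_o$ such that $A+K_oC$ is Schur. From $e_{k+1}=(A+K_oC)e_k-K_oy_k+Bv_k+n_k$ we obtain
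$$
X\le c\Big(\Omega+\sum_{k=0}^{N-1}\|v_k\|^2\Big). \tag{13}
$$

**Step II.** Let $U_M=\sum_{k=0}^{M-1}(\|e_k\|^2+\|v_k\|^2)$. For $1\le M<N$, restrict $(e,v)$ to $0\le k<M$ and extend it by zero to $\mathbb Z$. Its dynamic residuals are $e_0$ at $k=-1$, $n_k$ for $0\le k<M-1$, and $n_{M-1}-e_M$ at $k=M-1$.

The matrix in Assumption 2 has a bounded inverse on the unit circle. Parseval's identity therefore gives a constant $\kappa_0>0$, depending only on the plant and $Q$, with
$$
U_M\le\kappa_0(\Omega+\|e_M\|^2)\le\kappa_0(\Omega+U_{M+1}-U_M).
$$
With $\theta=\kappa_0/(1+\kappa_0)$, this reads $U_M-\kappa_0\Omega\le\theta(U_{M+1}-\kappa_0\Omega)$. Hence, for any integer $h\ge1$ and $M=\max\{N-h,0\}$,
$$
U_M\le\kappa_0\Omega+\theta^hX. \tag{14}
$$

**Step III.** For $M\le k<N$, let $j$ be the least integer with $k-jT<M$. Then $1\le j\le h$ and $v_k=v_{k-jT}+\sum_{i=0}^{j-1}\Delta_{k-iT}$. The term $v_{k-jT}$ is counted in $U_M$ or in $I$. So $\|v_k\|^2\le2U_M+ch\,\Omega$. There are at most $h$ such indices $k$. By (13) and (14),
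$$
X\le ch^2\,\Omega+c(2h+1)\theta^hX,
$$
with $c$ independent of $h$. Fix $h$ so that $c(2h+1)\theta^h\le1/2$. This proves the claim.

**Step IV.** Let $\phi$ be $\beta$-slow with $\beta\le1$. Multiply $e_k$ and $v_k$ by $\sqrt{\phi_k}$ for $k\ge0$. Multiply the memory entry $v_{k-T}$ by $\sqrt{\phi_k}$ for $0\le k<\min\{N,T\}$.

The scaled sequence has residuals of norm at most $c\beta\sqrt{\phi_k}(\|e_k\|+\|v_k\|)$. Its increments equal $\sqrt{\phi_k}\Delta_k$ for $k<T$. For $k\ge T$ they differ from this by at most $c\beta\sqrt{\phi_{k-T}}\|v_{k-T}\|$. The claim gives $X_\phi\le c(I_\phi+\Lambda_\phi+\beta^2X_\phi)$. Choosing $\beta_*$ with $c\beta_*^2\le1/2$ completes the proof. ∎

## Appendix B: Proof of Lemma 3

Write $\Omega=I_\phi+\phi_N\|f\|^2$, and let $\phi$ be $\beta$-slow with $\beta\le\beta_*$.

**Step I.** Choose $K_c$ such that $A+BK_c$ is Schur, taking $K_c=0$ if $A$ is Schur. Set $K_k=K_c$ if $k<N$ and $\eta_k=0$, and $K_k=0$ otherwise. Since $K_k'\eta_k=0$, (6) gives
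$$
p_k=(A+BK_{k+1})'p_{k+1}+C'Qy_{k+1}+K_{k+1}'R(\Delta_{k+1}-\Delta_{k+1+T})+1_{\{k=N-1\}}f .
$$
At most $\nu+1$ of the matrices $A+BK_k$ differ from $A+BK_c$. Products of $j$ consecutive ones therefore have norm at most $c_\nu\theta^j$, for a fixed $\theta\in(0,1)$.

If $\theta\exp(\beta/2)\le(1+\theta)/2$, Young's convolution inequality yields $P_\phi\le c_\nu(\Lambda_\phi+\Omega)$. Together with Lemma 2,
$$
\Xi:=X_\phi+P_\phi+\Lambda_\phi\le c_\nu(\Lambda_\phi+\Omega). \tag{15}
$$

**Step II.** Multiply (8) by $\phi_k$ and sum over $0\le k<N$. The left side is
$$
\phi_0\pi_0+\sum_{k=1}^{N-1}(\phi_k-\phi_{k-1})\pi_k\le c\sqrt{\Omega\,\Xi}+c\beta\,\Xi .
$$
The right side equals
$$
\Lambda_\phi+\sum_{0\le k<\min\{N,T\}}\phi_k\Delta_k'Rv_{k-T}+\sum_{T\le k<N}(\phi_k-\phi_{k-T})\Delta_k'Rv_{k-T}+\phi_{N-1}f'e_N .
$$
By the Cauchy–Schwarz inequality, the second and fourth terms are at most $c\sqrt{\Omega\,\Xi}$ in modulus, and the third is at most $c\beta\,\Xi$. Thus $\Lambda_\phi\le c\sqrt{\Omega\,\Xi}+c\beta\,\Xi$.

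Inserting this in (15) gives $\Xi\le c_\nu(\Omega+\sqrt{\Omega\,\Xi}+\beta\,\Xi)$. For $\beta_\nu$ small enough, $\Xi\le c_\nu\Omega$ follows. ∎

## Appendix C: Proof of Lemma 5

Abbreviate $d=d(L,T)$. Set $\chi(k)=k$ if $N\le T$, and $\chi(k)=|k|_T$ if $N>T$. In both cases:

- $\chi(k)\ge|k|_T$ and $|\chi(k+1)-\chi(k)|\le1$;
- $\chi(k)=\chi(k-T)$ for $T\le k<N$, and $\chi(jT)=0$ for $0\le jT<N$;
- $\chi(N)+N/T\ge d-2$.

Hence the weights $\phi_k=\exp(\beta(k/T-\chi(k)))$ and $\psi_k=\exp(-2\beta\chi(k))$ are $\beta_{2\nu}$-slow. Unmarked variables below belong to the plan at time $t$, and $z_k=(e_k,p_k)$.

**Step I.** We have $I_\phi\le\exp(\beta)\sigma_t$, so Lemma 3 gives $X_\phi+P_\phi\le c_\nu\sigma_t$. In particular,
$$
\sum_{0\le jT<N}\big(\|z_{jT}\|^2+\|z_{jT+1}\|^2\big)\le c_\nu\sigma_t. \tag{16}
$$
This proves $|\Phi(t)|\le c_\nu\sigma_t$.

Next let $f=C'QC(Ae_N+Bv_{N-T})$. If $N\ge T$, then $\phi_N\le\exp(\beta)\phi_{N-T}$, and $v_{N-T}$ is counted in $X_\phi$. If $N<T$, then $v_{N-T}$ is a memory entry, and $\phi_N$ is at most $\exp(\beta)$ times its weight in $\sigma_t$. In either case,
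$$
\phi_N\|f\|^2\le c_\nu\sigma_t. \tag{17}
$$

**Step II.** Extend the plan by $v_N=v_{N-T}$, $e_{N+1}=Ae_N+Bv_N$, $p_{N+1}=0$, and $\eta_N=0$. Then shift all indices down by one. The shifted trajectory starts at $s_{t+1}$ and is feasible by periodicity of $\mathbb V_t$. It satisfies (7) at time $t+1$, and it satisfies (6) with the vector $-f$.

Subtract it from the plan at time $t+1$, and mark the difference by $\delta$. The difference has zero initial state and memory, and it satisfies (6) with the vector $f$. Testing each of the two inequalities (7) at the other trajectory's input gives $\delta\eta_k'\delta v_k\le0$. The difference is therefore $2\nu$-admissible. Lemma 3 with the weights $\psi$, together with (17), yields
$$
\sum_{0\le jT<N}\|\delta z_{jT}\|^2\le c_\nu\frac{\psi_N}{\phi_N}\sigma_t\le c_\nu\exp(-\beta d)\,\sigma_t. \tag{18}
$$

**Step III.** The memory terms in $\Psi(t+1)$ and $\Psi_{1|t}$ coincide. By (16), (18), and the Cauchy–Schwarz inequality,
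$$
|\Psi(t+1)-\Psi_{1|t}|\le c\sum_{0\le jT<N}\|\delta z_{jT}\|\big(\|z_{jT+1}\|+\|\delta z_{jT}\|\big)\le c_\nu\exp(-\beta d/2)\,\sigma_t .
$$
Lemma 4 gives $\Psi_{1|t}\le\Psi(t)-\ell(t)$, and (10) follows. ∎

## Appendix D: Proof of Theorem 1

**Step I.** Suppose that the plans at times $t_0,\dots,t_1$ are $\nu$-admissible, and let $\Lambda=\sum_{t=t_0}^{t_1-1}\ell(t)$. The closed loop on this interval is itself a trajectory, with stage costs $\ell(t)$. Lemma 2 gives
$$
\sum_{t=t_0}^{t_1}\|e_t\|^2+\sum_{t=t_0-T}^{t_1-1}\|v_t\|^2\le c\big(\|s_{t_0}\|^2+\Lambda\big). \tag{19}
$$
Since $\sum_{i=1}^T\exp(-\beta|i|_T)\le2/(1-\exp(-\beta))$, it follows that $\sum_{t=t_0}^{t_1-1}\sigma_t\le c_\nu(\|s_{t_0}\|^2+\Lambda)$.

Summing (10), we find a number $D_\nu$, independent of $L$, $T$, $t_0$, and $t_1$, such that $d(L,T)\ge D_\nu$ implies
$$
\Psi(t_1)+\tfrac12\Lambda\le\Psi(t_0)+\tfrac12\|s_{t_0}\|^2 .
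$$
By Lemma 4 and (19),
$$
Y_{t_1}+\Lambda\le\kappa_2\big(\Psi(t_0)+\|s_{t_0}\|^2\big), \tag{20}
$$
where $\kappa_2$ depends only on $(A,B,C,Q,R)$, and in particular not on $\nu$.

**Step II.** We find a single $\nu$ for which all plans are $\nu$-admissible. In case (i), $\nu=0$ works.

In case (ii), Lemma 2 bounds the sum of the squared planned states and inputs by $\kappa_1Y_t$. By (7), the plan at time $t$ is $\nu$-admissible whenever $\nu\ge\kappa_1Y_t/r^2$. The shifted trajectory of Appendix C is feasible, so
$$
J_L^*(t+1)\le J_L^*(t)+\|C(Ae_{N|t}+Bv_{N-T|t})\|_Q^2 .
$$
Together with the same bound on the plan, this gives $Y_{t+1}\le\kappa_3Y_t$, where $\kappa_3\ge1$ depends only on $(A,B,C,Q,R)$.

Apply Lemma 5 at $t=0$ with $\nu_0=\lceil\kappa_1\bar Y/r^2\rceil$. This gives $\kappa_2(\Psi(0)+\|s_0\|^2)\le M\bar Y$ for some $M\ge1$ depending only on $\nu_0$ and $(A,B,C,Q,R)$. Now fix $\nu=\lceil\kappa_1\kappa_3M\bar Y/r^2\rceil$, and let $d(L,T)\ge D_\nu$.

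If $Y_\tau\le M\bar Y$ for all $\tau<t$, then $Y_t\le\kappa_3M\bar Y$. All plans up to time $t$ are then $\nu$-admissible, and (20) with $t_0=0$ improves the bound to $Y_t\le M\bar Y$. By induction, all plans are $\nu$-admissible.

**Step III.** Let $W_t=\sum_{\tau\ge t}(\|e_\tau\|^2+\|v_{\tau-T}\|^2)$. By (19), (20), and Lemma 5, $W_t\le c_\nu\|s_t\|^2$ for all $t$, where we may take $c_\nu>1$. Also, $\|s_t\|^2\le W_t-W_{t+T}$. Hence $W_{t+T}\le(1-1/c_\nu)W_t$. Since $W_t$ is nonincreasing and dominates $\|s_t\|^2$, parts (i) and (ii) follow.

**Step IV.** For (iii), first let $\mathbb U=\mathbb R^m$, $\nu=0$, and $d(L,T)\ge D_0$. With $\epsilon=c\exp(-\beta d(L,T)/2)$, inequality (10) reads
$$
\ell(t)\le\|v_{t-T}\|_R^2-\|v_t\|_R^2+\Phi(t)-\Phi(t+1)+\epsilon\sigma_t. \tag{21}
$$
Fix $\tau\ge0$ and $0<\gamma\le\beta/2$. For $t\ge-T$, set
$$
\omega_t=\exp\big(\gamma(\min\{t,\tau\}/T-|t-\tau|_T)\big).
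$$
These weights are bounded and $2\gamma$-slow. They satisfy $\omega_{t-T}\le\omega_t$, and $\omega_t\le\exp(\gamma(1+|i|_T))\,\omega_{t-i}$ for $1\le i\le T$.

Form $X_\omega$, $I_\omega$, and $\Lambda_\omega$ along the infinite closed-loop trajectory. They are finite by (i). The properties of the weights give $\omega_0\sigma_0\le cI_\omega$ and $\sum_t\omega_t\sigma_t\le c(X_\omega+I_\omega)$, with $c$ independent of $\gamma$ and $\tau$. Multiply (21) by $\omega_t$, sum by parts, and use $|\Phi(t)|\le c\sigma_t$. This yields
$$
\Lambda_\omega\le cI_\omega+c(\gamma+\epsilon)(X_\omega+I_\omega).
$$
Lemma 2 extends to infinite length by passing to the limit. Fixing $\gamma$ small and $D$ large therefore gives $X_\omega\le cI_\omega\le c\|s_0\|_\infty^2$. Since $\omega_\tau=\exp(\gamma\tau/T)$,
$$
\|e_\tau\|^2+\|v_\tau\|^2\le c\exp(-\gamma\tau/T)\|s_0\|_\infty^2 .
$$
This proves the estimate in (iii) for the unconstrained loop.

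Finally, Lemma 3 with $\phi_k=\exp(-\beta|k-k_0|_T)$ gives $\|v_{k_0|t}\|\le c\|s_t\|_\infty\le c\|s_0\|_\infty$ for every planned input. If $\|s_0\|_\infty\le r/c$, all unconstrained plans satisfy the constraints, so the two closed loops coincide. This proves (iii). ∎

## Appendix E: Proof of Theorem 2

By Lemma 6 and $a\ge1$, it suffices to prove
$$
(H^{-1})_{0,N-1}>b\,(H^{-1}\mathbf 1)_0. \tag{22}
$$

**Step I.** Let $h$ be the distance from $0$ to $N-1=L-2$ in the graph of Section II-B. If $L\le T+1$, then $h\le L-2\le D$.

Otherwise write $L-2=qT+i$ with $q\ge1$ and $0\le i<T$. One path uses $q$ long edges and $i$ short edges. Another jumps from $0$ to $T$, descends to $i$, and then uses $q$ long edges. So $h\le q+1+|L-2|_T\le D+3$.

Since $a\le2$, we have $0\prec H\preceq13I$. The diagonal entries of $H$ are at most $7$, and its entries on graph edges are at most $-1$. Thus $I-H/7$ is entrywise nonnegative, has spectral radius below $1$, and is at least $1/7$ on every edge. The series $H^{-1}=\frac17\sum_{j\ge0}(I-H/7)^j$ gives
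$$
(H^{-1})_{0,N-1}\ge7^{-h-1}\ge7^{-D-4}. \tag{23}
$$

**Step II.** Let $M=2+N/T$, so that $M\le D+2$. Define
$$
\varphi(k)=(1+k/T)(2M-1-k/T),\qquad \psi=(\varphi(0),\dots,\varphi(N-1))'.
$$
On $[-T,N+T]$, the function $\varphi$ is nondecreasing and takes values in $[0,M^2]$. For $j\in\{1,T\}$, it follows that
$$
\begin{aligned}
(G_j'G_j\psi)_k&=\varphi(k)-1_{\{k\ge j\}}\varphi(k-j)-1_{\{k+j<N\}}\big(\varphi(k+j)-\varphi(k)\big)\\
&\ge2\varphi(k)-\varphi(k-j)-\varphi(k+j)=2j^2/T^2 .
\end{aligned}
$$
Moreover, $H=G_T'G_T+G_1'G_1-b(Z+Z')+(a^2-1)Z'Z$. Hence $H\psi\ge(2-2bM^2)\mathbf 1\ge\mathbf 1$, because $bM^2\le(D+2)^2\,10^{-D-5}\le1/2$. Since $H^{-1}\ge0$,
$$
(H^{-1}\mathbf 1)_0\le\psi_0<2(D+2). \tag{24}
$$

Finally, $2(D+2)\,10^{-D-5}<7^{-D-4}$, since $(D+2)/5<(10/7)^{D+4}$. Thus (23) and (24) imply (22). ∎
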